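\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Cor}{\mathsf{C}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\step}[1]{\smallskip\emph{Step #1.}}

\begin{document}

\title{Activated relaxation in a finite-range model of tensor inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

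\begin{abstract}
We study the equilibrium Glauber dynamics of a finite-range version of rank-one tensor inference on $\Z^d$, $d\ge3$. This is an Ising $p$-spin model on the Nishimori line, with $p$ odd and large, and with a large but fixed number $N$ of spins per site. The dynamics freezes at a finite signal-to-noise ratio. At a small distance $\Delta$ below this threshold, we show that the logarithm of the relaxation time lies between $cN\Delta^{2-d}$ and $CN\Delta^{1-d}$. For $d=3$, the lower bound has the Vogel-Fulcher form. The upper bound gives the correct order on tori of side between $C/\Delta$ and $\exp(cN\Delta^{2-d})$.
\end{abstract}

\maketitle

\section{Motivation}

This paper concerns the time that a disordered spin system needs to forget an equilibrium configuration. We exhibit a model with finite-range interactions in which this time diverges at a nonzero temperature, at least exponentially in the inverse distance to the transition.

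\smallskip

Our starting point is \cite{mou}, where Mourrat shows that the limit free energy of rank-one tensor inference, for any order of the tensor, is the viscosity solution of a Hamilton-Jacobi equation. Solutions of such equations develop shocks. Near a shock, a mean-field system takes a time exponential in its volume to pass from one phase to the other. With finite-range interactions, it can instead change phase one droplet at a time. We ask what then remains of the slowing down.

\smallskip

The Nishimori identity makes this a question about glasses. Since the signal is a sample from the Gibbs measure, the time needed to forget it is the equilibrium relaxation time. Krzakala and Zdeborov\'a \cite{kz2} observed that a first-order transition on the Nishimori line of a finite-dimensional model would therefore realize the ideal glass transition of \cite{ktw}. Nucleation theory then suggests a relaxation time of order $\exp(\mathrm{const}\cdot\Delta^{1-d})$ at distance $\Delta$ from the transition \cite{kz1}. Experiments on liquids are traditionally fitted with the Vogel-Fulcher law $\exp(\mathrm{const}/\Delta)$. Whether the mean-field scenario survives in finite-dimensional spin models has been much debated, see \cite{cbtt}.

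\smallskip

The exponents can be guessed from the limit of tensors of infinite order, which is a lattice version of the random energy model. Each site of $\Z^d$ carries $N$ spins, and each unit cube, or cell, carries one observation with signal-to-noise ratio $t$. A cell contributes $tN$ to the energy if the configuration equals the signal on all of its sites. Otherwise it contributes $tN/2$, after averaging the Gibbs weight over the noise. A cube of $\ell^d$ sites meets $(\ell+1)^d$ cells. The configurations that leave the signal on this cube thus have total relative weight
\begin{equation}\label{e.toy}
\exp\Big(N\ell^d\log2-\frac{tN}2(\ell+1)^d\Big)\simeq\exp\Big(\frac N2\big(\Delta\ell^d-td\,\ell^{d-1}\big)\Big),
\end{equation}
where $\Delta=2\log2-t$. Droplets become favorable at the scale $\ell\simeq1/\Delta$, and the barrier is of order $N\Delta^{1-d}$. The energy of the signal also fluctuates by $\sqrt{N\ell^d}$. This cancels the barrier with probability about $\exp(-N\Delta^{2-d})$.

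\smallskip

Two difficulties separate this calculation from a proof. First, for fixed $N$, small droplets shift the free energies of the two phases by unknown amounts, and these get multiplied by the volume $\Delta^{-d}$. No symmetry relates the two phases. We use the chain rule for information to bound the free energy of every droplet by the \emph{exact} free energy per site times its volume, up to a small surface term. Second, the dynamics has no monotonicity, and the joint law of the configurations at two times is unknown. We will only use that each of them is an equilibrium sample. We show that two such samples are very unlikely to differ on a small but definite fraction of a cavity of side $c/\Delta$, however they are coupled.

\section{Lattice model, main results}

We fix $d\ge3$, an odd integer $p$, and $N\ge1$. A configuration is a family $x=(x_u)_{u\in\Z^d}$ with $x_u\in\{\pm1\}^N$. Points of $\Z^d$ label both \emph{sites} and \emph{cells}, the cell $c$ consisting of the sites in $c+\{0,1\}^d$. We write $x_{[c]}$ for the vector of the $M:=2^dN$ spins in the cell $c$, and set
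\begin{equation*}
\Phi_c(x):=\sqrt N\,\big(M^{-1/2}x_{[c]}\big)^{\otimes p},\qquad R_c(x,x'):=M^{-1}x_{[c]}\cdot x'_{[c]}.
\end{equation*}
Thus $\Phi_c(x)\cdot\Phi_c(x')=NR_c(x,x')^p$. The signal $\bar x$ has independent uniform spins, and we observe
\begin{equation*}
Y_c:=\sqrt t\,\Phi_c(\bar x)+W_c,
\end{equation*}
where the $W_c$ are independent standard Gaussian tensors. We define
\begin{equation*}
G_c(x):=W_c\cdot\Phi_c(x),\qquad H_c(x):=\sqrt t\,Y_c\cdot\Phi_c(x)=\sqrt t\,G_c(x)+tNR_c(x,\bar x)^p,
\end{equation*}
and write $H_A$ and $G_A$ for the sums over a set $A$ of cells. On the torus $\T=(\Z/L\Z)^d$, the law of $\bar x$ given $Y$ is the Gibbs measure $\mu\propto e^{H_\T}$. For $d=0$, this is the model of \cite[Section~5]{mou}. After multiplying each spin by the corresponding spin of $\bar x$, the couplings are independent Gaussians whose mean equals their variance. The parameter $t$ is the square of the inverse temperature.

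\smallskip

For a finite set $A$ of cells, we define the free energy
\begin{equation*}
F(A):=\log E_x\exp\big(H_A(x)-tN|A|/2\big),
\end{equation*}
where $E_x$ is the uniform average over $x$. We will check that $\E F(\T)/(NL^d)$ converges, as $L\to\infty$, to a convex function $\phi(t)$. We set
\begin{equation*}
t_c:=\inf\{t\ge0:\ 2\phi'(t+)\ge1/2\}.
\end{equation*}

In the Glauber dynamics $(x(s))_{s\ge0}$, each spin is resampled at rate one from its conditional law under $\mu$. We start from $x(0)=\bar x$, which given $Y$ is an equilibrium sample. The autocorrelation of a spin is
\begin{equation*}
\Cor_L(s):=\E\big[x_{0,1}(0)\,x_{0,1}(s)\big],\qquad \Cor(s):=\lim_{L\to\infty}\Cor_L(s).
\end{equation*}
The limit exists by Lemma~\ref{l.speed}.

\begin{theorem}[Activated relaxation]\label{t.dyn}
Let $d\ge3$ and $\delta\in(0,1/4)$. There exist $c>0$ and $C<\infty$, depending only on $d$ and $\delta$, such that the following holds for every odd $p\ge C$ and every $N\ge C$. We have $|t_c-2\log2|\le\delta$, and moreover:
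\begin{enumerate}
\item If $t\in[t_c,2]$, then $\Cor(s)\ge1-\delta$ for every $s\ge0$.
\item If $\Delta:=t_c-t\in(0,c]$, then
\begin{align*}
\Cor(s)&\ge1-\delta&&\text{for }s\le\exp(cN\Delta^{2-d}),\\
\Cor(s)&\le\delta&&\text{for }s\ge\exp(CN\Delta^{1-d}).
\end{align*}
\item If $\Delta\in(0,c]$ and $C/\Delta\le L\le\exp(cN\Delta^{2-d})$, then
\begin{align*}
\Cor_L(s)&\ge1-\delta&&\text{for }s\le\exp(cN\Delta^{1-d}),\\
\Cor_L(s)&\le\delta&&\text{for }s\ge\exp(CN\Delta^{1-d}).
\end{align*}
\end{enumerate}
\end{theorem}

We stress that $N$ and $p$ stay fixed as $\Delta\to0$. Let $\tau$ be the first time at which the autocorrelation reaches $1/2$. For $d=3$, the theorem gives
\begin{equation*}
e^{cN/\Delta}\le\tau\le e^{CN/\Delta^2}
\end{equation*}
in infinite volume, and $\log\tau\asymp N/\Delta^2$ on the tori of part (3). We do not determine the exponent in infinite volume. There, the rare regions mentioned after \eqref{e.toy} are present, and we do not know how efficiently they relax their surroundings.

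\smallskip

The proof rests on a description of the equilibrium measure. For a set $A$ of cells, let $A^\circ$ be the set of sites that belong only to cells of $A$. For a cube $\La$ of cells of side $\ell$, let $\la\cdot\ra_\La$ be the Gibbs measure with energy $H_\La$ on the configurations that equal $\bar x$ outside $\La^\circ$. The point-to-set overlap of \cite{bb,ms} is
\begin{equation*}
q_\ell:=\frac1{N|\La^\circ|}\sum_{u\in\La^\circ}\E\la x_u\cdot\bar x_u\ra_\La.
\end{equation*}

\begin{theorem}[Point-to-set length]\label{t.stat}
In the setting of Theorem~\ref{t.dyn}, we have $2\phi'(t_c-)\le\delta$ and $2\phi'(t_c+)\ge1-\delta$. If $\Delta\in(0,c]$, then $q_\ell\ge1-\delta$ for $C\le\ell\le c/\Delta$, and $q_\ell\le\delta$ for $\ell\ge C/\Delta$.
\end{theorem}

The point-to-set length is therefore of order $\Delta^{-1}$ in this model, rather than of the order $\Delta^{-2/d}$ proposed in \cite{ktw}. The next statement locates $t_c$ in terms of \cite{mou}. Let $f$ be the viscosity solution of $\partial_tf-2^{p-1}(\partial_hf)^p=0$ on $(0,\infty)^2$, with Neumann condition at $h=0$ and initial condition $\psi(h):=\E\log\cosh(h+\sqrt h\,z)-h/2$, where $z$ is a standard Gaussian.

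\begin{proposition}[Convergence to the shock]\label{p.hj}
Fix an odd $p\ge C$. As $N\to\infty$, the function $\phi$ converges to $f(\cdot,0)$, and $t_c$ converges to the unique time at which $2\partial_tf(\cdot,0)$ jumps over $1/2$.
\end{proposition}

The closest rigorous result on the dynamics that we know of is due to Montanari and Semerjian \cite{ms}. It bounds the relaxation time of a general spin system between a multiple of the point-to-set length $\ell$ and $\exp(C\ell^d)$. Finite-range $p$-spin glasses were studied in the limit of infinite range in \cite{ft,fm}, and a one-dimensional random energy model in \cite{fpr}. Dynamical arrest at finite density is known for kinetically constrained models \cite{tb}, whose Gibbs measures are products. We know of no earlier proof of a divergence as in Theorem~\ref{t.dyn} for unconstrained Glauber dynamics with a finite-range Hamiltonian.

\smallskip

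Several ingredients are borrowed. The coarse-graining of Section~\ref{s.unif} is that of Fisher, Fr\"ohlich and Spencer \cite{ffs}. Ding and Zhuang \cite{dz} combined it with a Peierls argument, using a symmetry between the phases; see also \cite{czlz}. Our replacement for this symmetry is a pathwise form of Shearer's inequality. The use of a gap in the overlaps to obstruct local algorithms is surveyed in \cite{gam}, and the upper bound on the relaxation time follows \cite{ms,bkmp}. The restriction $d\ge3$ is the one suggested by the rounding theorem of Aizenman and Wehr \cite{aw}.

\smallskip

Section~\ref{s.basic} collects basic estimates, and Section~\ref{s.unif} bounds the free energy of droplets. Theorem~\ref{t.stat} and Proposition~\ref{p.hj} are proved in Section~\ref{s.cavity}, and Theorem~\ref{t.dyn} in Section~\ref{s.dyn}. Two appendices contain classical arguments on contours and on Glauber dynamics.

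\section{Overlap gap and basic estimates}\label{s.basic}

From now on, $c$ and $C$ denote constants that depend only on $d$, and further dependencies are shown as subscripts. (The letter $c$ also indexes cells.) We fix $\ka>0$, small in terms of $d$ and $\delta$, and set $\ep:=\ka^{2d}$. We choose $\eta>0$ such that, for every $N$, at most $e^{\ep^2N}$ vectors of $\{\pm1\}^M$ have overlap larger than $1-\eta$ with a given one. We assume that
\begin{equation*}
(1-\eta)^p\le\ep,
\end{equation*}
and that $N$ is large in terms of $d$ and $\ka$. No constant depends on $p$.

\smallskip

Two points are \emph{adjacent} if they are at $\ell^\infty$ distance one. Distinct cells share a site exactly when they are adjacent. We denote by $\partial A$ the set of edges of this graph between $A$ and its complement. We write $R_c$ for $R_c(x,\bar x)$, and
\begin{equation*}
\rho_c(x,x'):=1-R_c(x,x')^p,\qquad D_A(x,x'):=\sum_{c\in A}\rho_c(x,x').
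\end{equation*}
Since $2N\rho_c(x,x')=|\Phi_c(x)-\Phi_c(x')|^2$, the function $\sqrt{D_A}$ satisfies the triangle inequality. We also have $1-R_c\le2\rho_c$.

\smallskip

We call a random configuration $x$ an \emph{equilibrium sample} if $(x,Y)$ has the law of $(\bar x,Y)$. By Bayes' rule, this is the case for a sample from $\la\cdot\ra_\La$. For a finite set $U$ of sites, we set
\begin{equation*}
V(U):=-\log\P[\bar x_U\mid Y,\bar x_{U^c}]=\log\sum_{x=\bar x\text{ off }U}e^{H(x)-H(\bar x)},
\end{equation*}
where $H$ is summed over the cells that meet $U$. Note that $e^{F(A)}$ is the density of $(Y_c)_{c\in A}$ with respect to the standard Gaussian measure.

\smallskip

Multiplying the spins by those of $\bar x$ shows that $F$, $V$, and the similar quantities below are functions of a standard Gaussian vector only. If $k$ cells are involved, their Lipschitz constant is at most $C\sqrt{Nk}$. We use Gaussian concentration for them without further comment.

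\begin{lemma}[Thermodynamic limit]\label{l.thermo}
The limit $\phi$ exists, is convex and nonnegative, and $\sigma(t):=\phi(t)+\log2-t/2$ is nonnegative. For $t\le3$ and every cube $\La$ of side $\ell$,
\begin{equation}\label{e.surface}
\big|\E F(\La)-N\phi|\La|\big|+\big|\E V(\La^\circ)-N\sigma|\La|\big|\le CN\ell^{d-1},
\end{equation}
and the same holds for a torus of side $\ell$. Moreover, $\E V(\La^\circ)$ is convex in $t$, and
\begin{equation}\label{e.immse}
\partial_t\E V(\La^\circ)=-\frac N2\sum_{c\in\La}\E\la1-R_c^p\ra_\La.
\end{equation}
\end{lemma}

\begin{proof}
In terms of mutual information,
\begin{align*}
\E F(\La)&=tN|\La|/2-I(\bar x;Y_\La),\\
\E V(\La^\circ)&=N|\La^\circ|\log2-I(\bar x;Y_\La\mid\bar x_{(\La^\circ)^c}).
\end{align*}
Deleting the observation of one cell changes these informations by at most $tN/2$. Deleting $C\ell^{d-1}$ cells per cube splits a large cube or torus into independent cubes, and also removes the effect of the conditioning. This gives the existence of $\phi$ and \eqref{e.surface}. Both $\E F$ and $\E V$ are nonnegative.

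Gaussian integration by parts and the Nishimori identity give \eqref{e.immse}, as in \cite[Section~5]{mou}. They also give
\begin{equation}\label{e.dF}
\partial_t\E F(\La)=\frac12\sum_{c\in\La}\E\big|\E[\Phi_c(\bar x)\mid Y_\La]\big|^2.
\end{equation}
Similarly, $N\E\la R_c^p\ra_\La$ is the mean square of a conditional expectation of $\Phi_c(\bar x)$. Such quantities increase with the information available, hence with $t$.
\end{proof}

The next lemma plays the role of the overlap concentration in \cite{mou}. The comparison of likelihoods in its proof is similar to one used in \cite{eak}.

\begin{lemma}[Concentration of the overlap]\label{l.conc}
Let $t\in(1,2)$ be a point of differentiability of $\phi$, and fix $k\ge1$. Let $Q\subset\La$ be cubes of sides $\ell/k$ and $\ell$. As $\ell\to\infty$, the quantity $|Q|^{-1}\sum_{c\in Q}R_c^p$ converges to $2\phi'(t)$ in probability under $\E\la\cdot\ra_\La$.
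\end{lemma}

\begin{proof}
Let $a$ be a small real number. Define $Y'$ by adding $at^{-1/2}\Phi_c(\bar x)$ to $Y_c$ for each $c\in Q$. On these cells, $Y'$ has signal-to-noise ratio $t':=(t+a)^2/t$. Let $Z$ and $Z'$ be the densities of $Y_\La$ and $Y'_\La$ given $\bar x_{(\La^\circ)^c}$, with respect to the standard Gaussian measure. Then
\begin{equation*}
X:=\log\Big\la\exp\Big(aN\sum_{c\in Q}R_c^p\Big)\Big\ra_\La=\log Z(Y')-\log Z(Y).
\end{equation*}
By Jensen's inequality, $\E\log Z(Y')\le\E\log Z'(Y')$. Deleting the cells along the boundary of $Q$, we obtain
\begin{equation*}
\E X\le N|Q|\big(\phi(t')-\phi(t)\big)+CN\ell^{d-1}.
\end{equation*}
The variance of $X$ is at most $CN\ell^d$, and $\phi(t')-\phi(t)=2a\phi'(t)+o(a)$. We conclude by the exponential Chebyshev inequality, using both signs of $a$.
\end{proof}

We say that the cell $c$ is \emph{aligned} in $x$ if $R_c(x,\bar x)>1-\eta$, and denote by $B(x)$ the set of cells that are not aligned. For a constant $C_*$ chosen below, we set
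\begin{gather*}
a_c:=\max\{|G_c(x)|:\ c\notin B(x)\},\qquad e_c(x):=|H_c(x)-tN|,\\
b_c:=\max_{x,x'}\Big(|G_c(x)-G_c(x')|-C_*N\sqrt{\rho_c(x,x')}\Big)_+.
\end{gather*}

\begin{lemma}[Overlap gap]\label{l.gap}
Let $t\in[1,2]$. For all configurations $x,x'$,
\begin{align}
\big|R_c^p-\1_{\{c\notin B(x)\}}\big|&\le\ep+\frac{e_c(x)+2a_c}N,\label{e.gap}\\
|H_c(x)-H_c(x')|&\le CN\sqrt{\rho_c(x,x')}+2b_c.\label{e.lip}
\end{align}
If $x$ is an equilibrium sample and $S$ is a deterministic set of at most $k$ cells, then
\begin{equation}\label{e.noise}
\P\Big[\sum_{c\in S}\big(a_c+b_c+e_c(x)\big)>4\ep Nk\Big]\le e^{-c\ep^2Nk}.
\end{equation}
\end{lemma}

\begin{proof}
If $|R_c|\le1-\eta$, then $|R_c^p|\le\ep$. If $R_c>1-\eta$, then $tN(1-R_c^p)\le e_c(x)+\sqrt t\,a_c$. If $R_c<-(1-\eta)$, then $H_c(x)\le\sqrt t\,a_c$ because $p$ is odd, so $tN\le e_c(x)+\sqrt t\,a_c$. This proves \eqref{e.gap}. The bound \eqref{e.lip} follows from the definition of $b_c$ and the Cauchy-Schwarz inequality applied to $(\Phi_c(x)-\Phi_c(x'))\cdot\Phi_c(\bar x)$.

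By the choice of $\eta$, we have $\E a_c\le2\ep N$. The variance of $G_c(x)-G_c(x')$ is $2N\rho_c(x,x')\le4N$. For $C_*$ large, a union bound over the $4^M$ pairs gives $\P[b_c>y]\le2e^{-y^2/(8N)}$, so $\E b_c\le C\sqrt N$. For an equilibrium sample, the variables $H_c(x)-tN$ are independent centered Gaussians of variance $tN$, since this holds for $\bar x$. Gaussian concentration for each of the three sums gives \eqref{e.noise}.
\end{proof}

\section{Uniform bounds on the free energy of droplets}\label{s.unif}

We fix a cube $\La$ of side $\ell\ge2$. Let $\cA_n$ be the family of sets $A\subset\La$ such that some path of length at most $n$, started from a fixed corner of $\La$, visits both endpoints of every edge of $\partial A$. Such a set is determined by the path and by which of the visited points it contains. Hence $|\cA_n|\le C^n$. Also, $|\partial A|\le Cn$ for $A\in\cA_n$.

\begin{proposition}\label{p.unif}
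For every $\alpha>0$, there exist $c_\alpha>0$ and $N_\alpha$ such that for $N\ge N_\alpha$ and $t\le2$, the following holds with probability at least $1-\exp(-c_\alpha N\ell^{d-2})$. For every $n\ge\ell^{d-1}$ and $A\in\cA_n$,
\begin{equation*}
F(A)\le N\phi|A|+\alpha Nn,\qquad V(A)\le N\sigma|A|+\alpha Nn,\qquad|G_A(\bar x)|\le\alpha Nn.
\end{equation*}
\end{proposition}

\begin{proof}
Let $J$ be the smallest integer with $2^J\ge2\ell$, and let $\lambda\ge2$ be a power of two, to be chosen. We embed $\La$ in a torus $\T$ of side $\lambda2^{J+1}$. This does not affect $F(A)$ or $V(A)$. For each $v\in\T$, we consider the dyadic grid shifted by $v$, and call its cubes of side $2^j$ the \emph{$j$-cubes}. We order $\T$, covariantly in $v$, so that each dyadic cube is an interval. The dependence on $v$ is kept implicit. The proof has four steps.

\step1 We bound $F$ and $V$ by additive functions, treating the two cases together. For $F$, we set $\omega_c:=Y_c$, let $\mathcal F_c$ be generated by $(Y_{c'})_{c'<c}$, and take densities with respect to the standard Gaussian measure. For $V$, we set $\omega_c:=\bar x_c$, let $\mathcal F_c$ be generated by $Y$ and $(\bar x_{c'})_{c'<c}$, and use the counting measure.

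Let $\zeta_c$ be the logarithm of the conditional density of $\omega_c$ given $\mathcal F_c$, evaluated at $\omega_c$, and write $\zeta(S):=\sum_{c\in S}\zeta_c$. If $\zeta'_c$ is defined in the same way from any other $\mathcal F_c$-measurable probability density, then successive conditioning gives, for every $S\subset\T$,
\begin{equation}\label{e.mart}
\E\exp\big(\zeta'(S)-\zeta(S)\big)\le1.
\end{equation}
In the first case, we expand $F(A)$ by the chain rule. In the second, we expand $\log\P[\bar x_{A^c}\mid Y]=V(A)+\zeta(\T)$. We obtain, respectively,
\begin{equation*}
\E\,e^{F(A)-\zeta(A)}\le1,\qquad\E\,e^{V(A)+\zeta(A)}\le1.
\end{equation*}
By a union bound, outside an event of probability at most $|\T|\sum_{n\ge\ell^{d-1}}C^ne^{-\alpha Nn/4}$, we have for all $v$, $n$ and $A\in\cA_n$ that
\begin{equation}\label{e.major}
F(A)\le\zeta(A)+\alpha Nn/4,\qquad\text{respectively}\qquad V(A)\le-\zeta(A)+\alpha Nn/4.
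\end{equation}
The average of $\E\zeta(A)$ over $v$ is $|A|\,\E\zeta(\T)/|\T|$. Since $|A|\le\ell n$, Lemma~\ref{l.thermo} shows that it is within $CNn/\lambda$ of $N\phi|A|$, respectively of $-N\sigma|A|$. It remains to control $\zeta(A)-\E\zeta(A)$.

\step2 We approximate $\zeta$ from both sides by local quantities. For $0\le j<J$, set
\begin{equation*}
\lambda_j:=\lambda\,2^{\lfloor\min(j,J-j)/(8d)\rfloor}.
\end{equation*}
We fix $j$, and call \emph{boxes} the dyadic cubes of side $\lambda_j2^j$. The \emph{walls} are the sites that belong to cells of two different boxes. Define $\zeta_c^-$ like $\zeta_c$, but conditioning only on those variables generating $\mathcal F_c$ that are indexed by the box of $c$. Define $\zeta_c^+$ by conditioning on $\mathcal F_c$ and on the values of $\bar x$ on the walls. Given these values, the boxes are independent. Hence both $\zeta_c^-$ and $\zeta_c^+$ involve only the cells in the box of $c$.

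Applying \eqref{e.mart} to the original filtration and to the enlarged one, we get
\begin{equation}\label{e.sandwich}
\E\,e^{\zeta^-(S)-\zeta(S)}\le1,\qquad\E\,e^{\zeta(S)-\zeta^+(S)}\le1.
\end{equation}
In particular, $\E\zeta_c^-\le\E\zeta_c\le\E\zeta_c^+$. Let $\beta_j(S):=\E[\zeta^+(S)-\zeta^-(S)]$. For a box $K$, the chain rule shows that $\beta_j(K)$ is a conditional mutual information between $\omega_K$ and the spins on the walls around $K$. It is at most the entropy of these spins, so
\begin{equation}\label{e.beta}
\beta_j(K)\le\frac{CN|K|}{\lambda_j2^j}.
\end{equation}

If $Q$ is a $j$-cube, then $\zeta^\pm(Q)$ telescopes to a difference of two log-partition functions on the box $K$ of $Q$. Its Lipschitz constant is thus at most $C\sqrt{N|K|}$. A box contains $\lambda_j^d$ such cubes, and different boxes use different Gaussian variables. So if $S$ is a union of $j$-cubes, then $\zeta^\pm(S)$ has Lipschitz constant at most $C\lambda_j^d\sqrt{N|S|}$. Together with \eqref{e.sandwich}, this gives for every $y>0$ that
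\begin{equation}\label{e.tail}
\P\Big[|\zeta(S)-\E\zeta(S)|>\beta_j(S)+y+C\lambda_j^d\sqrt{N|S|y}\Big]\le4e^{-y}.
\end{equation}

\step3 We coarse-grain $A\in\cA_n$ as in \cite{ffs}. Let $A_j$ be the union of the $j$-cubes that have more than half of their points in $A$. Then $A_0=A$ and $A_J=\emptyset$. Call a pair of $j$-cubes sharing a face \emph{mixed} if exactly one of them lies in $A_j$. The density of $A$ in a mixed pair is in $[1/4,3/4]$. By the $L^1$ Poincar\'e inequality, the pair contains at least $c2^{j(d-1)}$ edges of $\partial A$. Hence there are at most $m:=\lceil Cn2^{-j(d-1)}\rceil$ mixed pairs. Note that $n2^{-j(d-1)}\ge c$, because $n\ge\ell^{d-1}$.

Each mixed pair contains a point of the path in the definition of $\cA_n$. We list $m$ such points in the order of the path, with repetitions if needed. Their increments have total $\ell^1$ norm at most $dn$, so there are at most $2^{dm}\binom{dn+dm}{dm}$ lists. Up to $C^m$ choices, the list determines $A_j$. The number of possible pairs $(A_j,A_{j+1})$ is therefore at most $e^{E_j}$, where
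\begin{equation*}
E_j:=C(j+1)\,n\,2^{-j(d-1)}.
\end{equation*}
Let $U_j$ be the union of the $(j+1)$-cubes on which $A_j$ and $A_{j+1}$ differ. Each of them contains a mixed pair of $j$-cubes, so $|U_j|\le C2^jn$.

\step4 We sum over the scales. Let $\gamma>0$. We apply \eqref{e.tail} with $y=E_j+\gamma Nn/\ell$ to the sets $A_j\setminus A_{j+1}$ and $A_{j+1}\setminus A_j$, for all $v$, $j$, $n$ and $A\in\cA_n$. If $\gamma N\ge1$, the total probability of failure is at most $C_\lambda\ell^{d+2}\exp(-\gamma N\ell^{d-2})$. Since $d\ge3$, we have
\begin{equation*}
\sum_{j<J}\lambda_j^d\,2^{-j(d-2)/2}\sqrt{j+1}\le C\lambda^d,\qquad\sum_{j<J}\lambda_j^d\,2^{j/2}\le C\lambda^d\sqrt\ell.
\end{equation*}
Writing $\1_A=\sum_{j<J}(\1_{A_j}-\1_{A_{j+1}})$, we obtain
\begin{equation}\label{e.chain}
|\zeta(A)-\E\zeta(A)|\le\sum_{j<J}\beta_j(U_j)+Cn\big(1+\gamma N+\lambda^d\sqrt N+\lambda^d\sqrt\gamma\,N\big).
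\end{equation}
The set $U_j$ depends on $v$ only modulo $2^{j+1}$. We average over $v$ in one residue class. Each $(j+1)$-cube then occupies all positions in its box equally often, so by \eqref{e.beta} the average of $\beta_j(U_j)$ is at most $CNn/\lambda_j$. The sum of these terms over $j$ is at most $CNn/\lambda$.

We now average \eqref{e.major} and \eqref{e.chain} over $v$. Choosing $\lambda$ large, then $\gamma$ small, then $N$ large, gives the bounds on $F$ and $V$. The bound on $G_A(\bar x)$ is \eqref{e.chain} for the independent Gaussians $\zeta_c:=G_c(\bar x)$, for which \eqref{e.tail} holds with $\beta_j=0$.
\end{proof}

\section{Stability of a cavity}\label{s.cavity}

In this section, $t\in[1,2]$ and $\La$ is a cube of side $\ell\ge C_\ka$. If $x=\bar x$ outside $\La^\circ$, then $B(x)\subset\La$. Let $C_0$ be the constant of Lemma~\ref{l.contour}. For $r>0$, we denote by $\mathcal E_r$ the set of such $x$ for which there is \emph{no} set $A\subset\La$ satisfying
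\begin{equation*}
|\partial A|<r\qquad\text{and}\qquad|A\,\triangle\,B(x)|\le C_0\ka^d\ell^d.
\end{equation*}

\begin{proposition}[Peierls estimate]\label{p.peierls}
There exists $c_0>0$, depending only on $d$, such that with probability at least $1-\exp(-c_\ka N\ell^{d-2})$, we have for every $r\ge(\ka\ell)^{d-1}$ that
\begin{equation*}
\la\1_{\mathcal E_r}\ra_\La\le\exp\big(N\sigma|\La|-V(\La^\circ)-c_0Nr\big).
\end{equation*}
\end{proposition}

\begin{proof}
We say that $A$ is \emph{compatible} with $B$ if every edge of $\partial A$ has its endpoint in $A$ inside $B$, and its other endpoint outside $B$. Let $\mathcal P_k$ be the family of sets $A\in\cA_{\lceil C_\ka k\rceil}$ with $|\partial A|=k$. By Lemma~\ref{l.contour}, if $x\in\mathcal E_r$, then $B(x)$ is compatible with some $A\in\mathcal P_k$, for some $k\ge r$. We fix such an $A$, and estimate
\begin{equation*}
Z(A):=\sum_x e^{H_\La(x)-H_\La(\bar x)},
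\end{equation*}
where the sum runs over the $x$ for which $A$ is compatible with $B(x)$.

\step1 We decouple the outside of $A$. Let $O:=(\La\setminus A)^\circ$, and let $I$ be the set of sites that belong both to a cell of $A$ and to a cell of $A^c$. Every site of $\La^\circ$ lies in exactly one of $O$, $I$ and $A^\circ$. Each $u\in I$ belongs to an aligned cell, so $x_u$ takes at most $e^{\ep^2N}$ values. Also, $|I|\le Ck$.

Let $x^O$ be equal to $x$ on $O$ and to $\bar x$ elsewhere. If $c\in\La\setminus A$ is not adjacent to $A$, then $H_c(x)=H_c(x^O)$. If it is adjacent to $A$, then it is aligned in $x$, and passing to $x^O$ increases $R_c$. In this case $H_c(x)\le H_c(x^O)+4a_c$. By \eqref{e.noise}, outside an event of probability $e^{-c\ep^2Nk}$, these errors add up to at most $C\ep Nk$. Finally, since no cell of $A$ meets $O$,
\begin{equation*}
\sum_{x_O}e^{H_{\La\setminus A}(x^O)-H_{\La\setminus A}(\bar x)}=e^{V(O)}.
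\end{equation*}

\step2 We decouple the inside. Let $A''$ be the set of cells of $A$ that are adjacent to $A^c$, and let $A':=A\setminus A''$. The cells of $A''$ are not aligned, so $H_c(x)\le\sqrt t\,G_c(x)+2\ep N$ for $c\in A''$. The cells of $A'$ only contain sites of $A^\circ$. Consider
\begin{equation*}
\sum_{x_I}\sum_{x_{A^\circ}}\exp\big(H_{A'}(x)+\sqrt t\,G_{A''}(x)\big),
\end{equation*}
with $x_I$ restricted as in Step 1. Its expectation with respect to $(W_c)_{c\in A''}$ is at most
\begin{equation*}
\exp\big(C\ep^2Nk+N|A^\circ|\log2+tN|A|/2+F(A')\big).
\end{equation*}
By Markov's inequality, outside a further event of probability $e^{-\ep Nk}$,
\begin{equation}\label{e.ZA}
\log Z(A)\le V(O)+F(A')+N|A^\circ|\log2+\frac{tN}2|A|-H_A(\bar x)+C\ep Nk.
\end{equation}
Since $|\mathcal P_k|\le e^{C_\ka k}$ and $N$ is large, \eqref{e.ZA} holds for all $k\ge(\ka\ell)^{d-1}$ and $A\in\mathcal P_k$, with probability at least $1-\exp(-c_\ka N\ell^{d-1})$.

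\step3 The volume terms cancel. The boundaries of $A'$ and $O$ lie within bounded distance of $\partial A\cup\partial\La$, and $\ell^{d-1}\le C_\ka k$. Hence $A$, $A'$ and $O$ belong to $\cA_n$ for some $n$ with $\ell^{d-1}\le n\le C_\ka k$. Recall that $\phi,\sigma\ge0$. Proposition~\ref{p.unif}, with $\alpha$ small in terms of $\ka$, gives
\begin{gather*}
F(A')\le N\phi|A|+\ep Nk,\qquad V(O)\le N\sigma(|\La|-|A|)+\ep Nk,\\
H_A(\bar x)\ge tN|A|-2\ep Nk.
\end{gather*}
Since $\sigma=\phi+\log2-t/2$, the bound \eqref{e.ZA} becomes
\begin{equation*}
\log Z(A)\le N\sigma|\La|-N(|A|-|A^\circ|)\log2+C\ep Nk.
\end{equation*}
If $u\in A^\circ$, then $u\in A$ and $u-\mathrm e_i\in A$ for each coordinate vector $\mathrm e_i$. Therefore $|A|-|A^\circ|\ge c|\partial A|=ck$. We conclude by summing over $A\in\mathcal P_k$ and $k\ge r$.
\end{proof}

We use this estimate twice. With $r$ a large multiple of $\ell^{d-1}$, it rules out mixtures of the two phases.

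\begin{proposition}\label{p.jump}
We have $|t_c-2\log2|\le C\ka^{d-1/2}$, as well as $2\phi'(t_c-)\le C\ka^d$ and $2\phi'(t_c+)\ge1-C\ka^d$. Moreover, for every $t\in[1,2]$,
\begin{equation}\label{e.deficit}
\E V(\La^\circ)\ge N\sigma|\La|-C\big(\ka^{d-1/2}+(t_c-t)_+\ell\big)N\ell^{d-1}.
\end{equation}
\end{proposition}

\begin{proof}
Let $t\in(1,2)$ be a point of differentiability of $\phi$.

\step1 We show that $2\phi'(t)$ is within $C\ka^d$ of $\{0,1\}$. Let $k:=\lceil\ka^{-d}\rceil$, and let $\ell\to\infty$ along multiples of $k$. By \eqref{e.surface} and concentration, $V(\La^\circ)\ge N\sigma|\La|-CN\ell^{d-1}$ with probability tending to one. We apply Proposition~\ref{p.peierls} with $r=C\ell^{d-1}$. With probability tending to one under $\E\la\cdot\ra_\La$, the set $B(x)$ differs by at most $C_0\ka^d\ell^d$ points from a set $A$ with $|\partial A|\le C\ell^{d-1}$.

Split $\La$ into $k^d$ equal cubes $Q$. By the $L^1$ Poincar\'e inequality,
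\begin{equation*}
\sum_Q\min\big(|Q\cap A|,|Q\setminus A|\big)\le C\frac\ell k|\partial A|\le C\ka^d\ell^d.
\end{equation*}
By \eqref{e.gap} and \eqref{e.noise}, we also have $\sum_{c\in\La}|R_c^p-\1_{\{c\notin B(x)\}}|\le C\ep\ell^d$ with probability tending to one. So for at least one $Q$, the average of $R_c^p$ over $Q$ is within $C\ka^d$ of $\{0,1\}$. The claim follows from Lemma~\ref{l.conc}.

\step2 Suppose that $2\phi'(t)\ge1-C\ka^d$. Let $x$ be a sample from the law of $\bar x$ given all the observations $Y$ on $\Z^d$. By \eqref{e.dF} and Jensen's inequality,
\begin{equation*}
\E R_c^p=N^{-1}\E\big|\E[\Phi_c(\bar x)\mid Y]\big|^2\ge2\phi'(t).
\end{equation*}
Thus $\E[1-R_c]\le C\ka^d$, and each spin of $\bar x$ can be guessed from $Y$ with error probability at most $C\ka^d$. By Fano's inequality, its conditional entropy given $Y$ is at most $\ka^{d-1/2}$.

We now view $\La$ as a set of sites and tile a large cube with its translates. Subadditivity of the conditional entropy and \eqref{e.surface} give $N\sigma|\La|\le\Ent(\bar x_\La\mid Y)$. It follows that $\sigma\le\ka^{d-1/2}$, and that
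\begin{equation*}
N\sigma|\La|\le\Ent(\bar x_{\La\setminus\La^\circ}\mid Y)+\Ent(\bar x_{\La^\circ}\mid Y,\bar x_{\La\setminus\La^\circ}).
\end{equation*}
To compare with $V$, we apply this to the cube of sites covered by the cells of $\La$, which has side $\ell+1$, and condition on its whole outer layer. By the Markov property, the last entropy is then $\E V(\La^\circ)$. Hence
\begin{equation}\label{e.deficit0}
N\sigma|\La|\le C\ka^{d-1/2}N\ell^{d-1}+\E V(\La^\circ).
\end{equation}

\step3 Since $\sigma\ge\log2-t/2$, the case of Step 2 can only occur for $t\ge2\log2-2\ka^{d-1/2}$. If instead $2\phi'(t)\le C\ka^d$, then $\phi(t)\le C\ka^d$ by convexity, and $\sigma\ge0$ forces $t\le2\log2+C\ka^d$. As $\phi'$ is nondecreasing, this proves the statements on $t_c$ and $\phi'$. By continuity, \eqref{e.deficit0} holds on $[t_c,2]$. By \eqref{e.immse}, the function $\E V(\La^\circ)-N\sigma|\La|$ is $CN\ell^d$-Lipschitz in $t$, and \eqref{e.deficit} follows.
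\end{proof}

With $r$ a small multiple of $\ell^{d-1}$, the Peierls estimate shows that a cavity stays close to the signal. It is essential that the fraction $\ka^d$ below is much smaller than the cost $\ka^{d-1}$.

\begin{proposition}[Stability]\label{p.stab}
There exist $c_1>0$ and $C_1<\infty$, depending only on $d$, such that if $\ell\ge C_\ka$ and $(t_c-t)\ell\le\ka^d$, then with probability at least $1-\exp(-c_\ka N\ell^{d-2})$,
\begin{equation}\label{e.stab}
\big\la\1_{\{D_\La(x,\bar x)>C_1\ka^d|\La|\}}\big\ra_\La\le\exp\big(-c_1\ka^{d-1}N\ell^{d-1}\big).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{e.deficit} and concentration, with the required probability,
\begin{equation*}
V(\La^\circ)\ge N\sigma|\La|-C\ka^{d-1/2}N\ell^{d-1}.
\end{equation*}
For $r=(\ka\ell)^{d-1}$ and $\ka$ small, Proposition~\ref{p.peierls} then gives $\la\1_{\mathcal E_r}\ra_\La\le e^{-c_0Nr/2}$. Outside $\mathcal E_r$, the isoperimetric inequality yields $|B(x)|\le C\ka^d\ell^d$. By \eqref{e.gap},
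\begin{equation*}
D_\La(x,\bar x)\le|B(x)|+\ep|\La|+\frac2N\sum_{c\in\La}\big(e_c(x)+a_c\big).
\end{equation*}
By \eqref{e.noise} and Markov's inequality, outside an event of probability $e^{-c\ep^2N\ell^d}$, the last term exceeds $8\ep|\La|$ with Gibbs probability at most $e^{-c\ep^2N\ell^d}$. This is negligible for $\ell\ge C_\ka$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.stat}]
The statement on $\phi'$ is part of Proposition~\ref{p.jump}. Write $r_u:=x_u\cdot\bar x_u/N$. We have
\begin{equation*}
\sum_{u\in\La^\circ}(1-r_u)=\sum_{c\in\La}(1-R_c)\le2D_\La(x,\bar x).
\end{equation*}
So Proposition~\ref{p.stab} gives $q_\ell\ge1-C\ka^d$ for $C_\ka\le\ell\le\ka^d/\Delta$.

Now let $\ell\ge\ka^{-d}/\Delta$. By Lemma~\ref{l.thermo} and convexity,
\begin{equation*}
\frac1{|\La|}\sum_{c\in\La}\E\la R_c^p\ra_\La\le2\,\frac{\phi(t_c)-\phi(t)}\Delta+\frac C{\Delta\ell}\le C\ka^d.
\end{equation*}
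By Lemma~\ref{l.gap}, the expected fraction of aligned cells is then at most $C\ka^d$.

It remains to see that $r_u$ is small away from aligned cells. Fix $u\in\La^\circ$, and let $K$ be the set of cells containing $u$. Let $\mathcal G$ be the event that $r_u>\ka$ and $K\subset B(x)$. Let $\la\cdot\ra'$ be the Gibbs measure with the cells of $K$ deleted, under which $x_u$ is uniform. Then
\begin{equation*}
\la\1_{\mathcal G}\ra_\La=\frac{\la\1_{\mathcal G}\,e^{H_K-tN|K|/2}\ra'}{\la e^{H_K-tN|K|/2}\ra'}.
\end{equation*}
The denominator is the conditional density of $Y_K$ given the other data. Its inverse has mean one, so it is smaller than $e^{-\ep N}$ with probability at most $e^{-\ep N}$. On $\mathcal G$ we have $H_K\le\sqrt t\,G_K+C\ep N$. Averaging over $(W_c)_{c\in K}$, we see that the numerator has mean at most $e^{C\ep N-\ka^2N/2}$. Hence $\E\la\1_{\mathcal G}\ra_\La\le\ka$ for $N$ large, and we conclude that
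\begin{equation}\label{e.qsmall}
q_\ell\le C\ka\qquad\text{for }\ell\ge\ka^{-d}/\Delta.
\end{equation}
Taking $\ka$ small in terms of $\delta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.hj}]
On a fixed torus $\T$, the model is a finite-rank tensor model in the sense of \cite{cmx}. For a positive semidefinite matrix $h$ indexed by $\T$, let $\Psi(h)$ be the expected log-likelihood ratio of the observation of $h^{1/2}\xi+z$, with $\xi$ uniform in $\{\pm1\}^\T$ and $z$ standard Gaussian. It is shown in \cite{cmx} that $\Psi$ is convex, and the main theorem there gives, in our normalization,
\begin{equation*}
\lim_{N\to\infty}\frac{\E F(\T)}N=\sup_Q\inf_h\Big\{\Psi(h)-\frac{h\cdot Q}2+\frac t2\sum_{c\in\T}\Big(2^{-d}\sum_{u\in c+\{0,1\}^d}Q_{uu}\Big)^p\Big\},
\end{equation*}
where $Q$ and $h$ range over positive semidefinite matrices.

We claim that this equals $|\T|\sup_{q\ge0}\inf_{h\ge0}\{\psi(h)-hq/2+tq^p/2\}$. For the upper bound, restrict to diagonal $h$ and use the convexity of $q\mapsto q^p$ on $[0,\infty)$. For the lower bound, take $Q=q\,\mathrm{Id}$. The function $\Psi$ is convex and invariant under conjugation by diagonal sign matrices, so $\Psi(h)\ge\sum_u\psi(h_{uu})$.

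The same formula for a single site, together with \cite[Theorem~5.1]{mou}, identifies this value as $|\T|f(t,0)$. Lemma~\ref{l.thermo} is uniform in $N$, so $\phi\to f(\cdot,0)$. At any limit point of $t_c$, the function $2\partial_tf(\cdot,0)$ jumps from at most $\delta$ to at least $1-\delta$, by Theorem~\ref{t.stat} and convexity. There is only one such point.
\end{proof}

\section{Relaxation time}\label{s.dyn}

We now work on the torus $\T$ of side $L$. For a cube $\La$ and a configuration $x$, we denote by $\mu_\La^x$ the measure $\mu$ conditioned to agree with $x$ outside $\La^\circ$. In particular, $\mu^{\bar x}_\La=\la\cdot\ra_\La$.

\begin{proposition}\label{p.lower}
Let $t\in[1,2]$ and $\ell\ge C_\ka$ satisfy $3(t_c-t)\ell\le\ka^d$, and let $L\ge3\ell$. For every $s\ge0$,
\begin{equation*}
1-\Cor_L(s)\le C\ka^d+C\ell L^d\Big(e^{-c_\ka N\ell^{d-2}}+(1+NL^ds)\,e^{-c_\ka N\ell^{d-1}}\Big).
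\end{equation*}
\end{proposition}

\begin{proof}
Let $\theta:=20\cdot3^dC_1\ka^d$. The \emph{well} is the set of $x$ such that $D_Q(x,\bar x)\le\theta\ell^d$ for every cube $Q$ of side $\ell$. The dynamics starts in the well, and there the average of $1-R_c$ over $\T$ is at most $2\theta$. So it suffices to bound the probability of leaving the well before time $s$.

We consider the cubes $\La$ of side between $\ell$ and $3\ell-2$; there are at most $2\ell L^d$ of them. The \emph{shell} $S$ of $\La$ is the set of its cells that are adjacent to $\La^c$. These are the cells of $\La$ that contain a site outside $\La^\circ$. We set
\begin{equation*}
r:=2C_1\ka^d|\La|,\qquad\beta:=\exp\big(-c_1\ka^{d-1}N\ell^{d-1}/2\big)<1/2.
\end{equation*}

\step1 We define a rare event that does not refer to $\bar x$. Say that $x$ is an \emph{outlier} in $\La$ if there exists a configuration $z$ such that
\begin{equation}\label{e.outlier}
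\mu_\La^x\big[D_\La(\cdot,z)>r\big]\le\beta\qquad\text{and}\qquad D_\La(x,z)>9r.
\end{equation}
We claim that, for every $Y$, the outliers have $\mu$-measure at most $\beta$. Fix $x$ outside $\La^\circ$, and suppose that some $z_0$ satisfies the first condition in \eqref{e.outlier}. Any other such $z$ satisfies $D_\La(z,z_0)\le4r$, because the two corresponding balls have measure larger than $1/2$ and must intersect. By the triangle inequality for $\sqrt{D_\La}$, an outlier then satisfies $D_\La(x,z_0)>r$. This has conditional probability at most $\beta$.

\step2 We discard unlikely events. We require that every $\La$ satisfy \eqref{e.stab}. We also require that, initially and after each update before time $s$, the current configuration $x$ satisfy, for every $\La$,
\begin{equation}\label{e.good}
x\text{ is not an outlier in }\La,\qquad\sum_{c\in S}\big(a_c+b_c+e_c(x)\big)\le C\ep N\ell^{d-1}.
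\end{equation}
Given the times and locations of the updates, each of these configurations is an equilibrium sample, since every update preserves $\mu$. The expected number of updates is $NL^ds$. By Proposition~\ref{p.stab}, Step 1 and \eqref{e.noise}, the probability that one of these requirements fails is bounded by the last term in the statement.

\step3 We show that, under these requirements, the dynamics cannot leave the well. Suppose that it does, and let $x$ be the first configuration outside the well. Then $D_Q(x,\bar x)>\theta\ell^d$ for some cube $Q$ of side $\ell$. One update changes $D$ by at most $2^{d+1}$, so $D_{Q'}(x,\bar x)\le2\theta\ell^d$ for every cube $Q'$ of side $\ell$.

The cubes concentric with $Q$ of sides $\ell,\ell+2,\dots,3\ell-2$ have disjoint shells, and these are covered by $3^d$ cubes of side $\ell$. Hence one of them, which we call $\La$, has a shell $S$ satisfying
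\begin{equation*}
D_S(x,\bar x)\le C\ka^d\ell^{d-1}.
\end{equation*}
Write $\rho_c:=\rho_c(x,\bar x)$. If $c\in B(x)$, then $\rho_c\ge1/2$ and $\sqrt{\rho_c}\le2\rho_c$. For the other cells, we use \eqref{e.gap}. By the Cauchy-Schwarz inequality and \eqref{e.good},
\begin{equation}\label{e.sqrt}
\sum_{c\in S}\sqrt{\rho_c}\le2D_S(x,\bar x)+\sum_{c\in S}\Big(\ep+\frac{e_c(x)+2a_c}N\Big)^{1/2}\le C\ka^d\ell^{d-1}.
\end{equation}

For a configuration $y$ on $\La^\circ$, let $y\vee x$ and $y\vee\bar x$ be its extensions by $x$ and by $\bar x$. They agree on the cells of $\La\setminus S$. On the cells of $S$, we have $\rho_c(y\vee x,y\vee\bar x)\le\rho_c$. By \eqref{e.lip}, \eqref{e.good} and \eqref{e.sqrt},
\begin{equation*}
|H_\La(y\vee x)-H_\La(y\vee\bar x)|\le C\ka^dN\ell^{d-1}.
\end{equation*}
As a law for $y$, the measure $\mu_\La^x$ thus has density at most $\exp(C\ka^dN\ell^{d-1})$ with respect to $\mu_\La^{\bar x}$. Moreover,
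\begin{equation*}
D_\La(y\vee x,\bar x)\le D_\La(y\vee\bar x,\bar x)+2|S|,
\end{equation*}
and $2|S|\le r/2$ since $\ell\ge C_\ka$. For $\ka$ small, \eqref{e.stab} therefore gives
\begin{equation*}
\mu_\La^x\big[D_\La(\cdot,\bar x)>r\big]\le\exp\big((C\ka^d-c_1\ka^{d-1})N\ell^{d-1}\big)\le\beta.
\end{equation*}
On the other hand, $D_\La(x,\bar x)>\theta\ell^d>9r$. So $x$ is an outlier in $\La$, with $z=\bar x$. This contradicts \eqref{e.good}.
\end{proof}

\begin{proposition}\label{p.upper}
For $t\in[1,2]$, $L>\ell\ge C_\ka$ and $s\ge\exp(CN\ell^{d-1})$, we have $\Cor_L(s)\le q_\ell+\ka$.
\end{proposition}

\begin{proof}
Let $\La$ be a cube of side $\ell$. On $L^2(\mu)$, let $P_i$ be the conditional expectation given all spins but the spin $i$, and let $P_\La$ be the conditional expectation given the spins outside $\La^\circ$. The dynamics has semigroup $e^{-s\mathcal L}$, with $\mathcal L=\sum_i(1-P_i)$.

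By \eqref{e.lip}, the oscillation of $H_c$ is at most $CN+2b_c$. By \eqref{e.noise} and Lemma~\ref{l.paths}, with probability at least $1-\ka/2$ we have
\begin{equation*}
\mathcal L\ge\gamma(1-P_\La),\qquad\gamma:=\exp(-CN\ell^{d-1}).
\end{equation*}
We have $e^{-s\mathcal L}\le(1+s\mathcal L)^{-1}$, and inversion reverses the order on positive operators. Hence, if $g$ is a single spin,
\begin{equation*}
(g,e^{-s\mathcal L}g)\le\|P_\La g\|^2+\frac1{1+s\gamma}.
\end{equation*}
The expectation of the left side is $\Cor_L(s)$. By the Nishimori identity, the average of $\E\|P_\La g\|^2$ over the spins in $\La^\circ$ is $q_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.dyn}]
We choose $\ka$ small in terms of $d$ and $\delta$. The location of $t_c$ is given by Proposition~\ref{p.jump}. The upper bounds on $\Cor_L$ and $\Cor$ follow from Proposition~\ref{p.upper} and \eqref{e.qsmall}, with $\ell=\lceil\ka^{-d}/\Delta\rceil$.

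For the lower bounds, Proposition~\ref{p.lower} provides $c'>0$, depending on $\ka$, such that for every admissible $\ell$,
\begin{equation}\label{e.final}
\Cor_L(s)\ge1-\delta/2\qquad\text{if }3\ell\le L\le e^{c'N\ell^{d-2}}\text{ and }s\le e^{c'N\ell^{d-1}}.
\end{equation}
Taking $\ell=\lfloor\ka^d/(3\Delta)\rfloor$ proves part (3). Next, take $L=\lfloor e^{c'N\ell^{d-2}}\rfloor$ and $s\le\sqrt L$. Lemma~\ref{l.speed} gives $|\Cor(s)-\Cor_L(s)|\le\delta/2$, and part (2) follows from \eqref{e.final}. If $t\in[t_c,2]$, then every large $\ell$ is admissible, and letting $\ell\to\infty$ proves part (1).
\end{proof}

\appendix

\section{Contours}

The next lemma says that a set is either close to a set of small perimeter, or has a large part of its boundary that can be described with little entropy. Compatibility was defined in the proof of Proposition~\ref{p.peierls}.

\begin{lemma}\label{l.contour}
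There exists $C_0<\infty$ such that the following holds. Let $\La$ be a cube of side $\ell$, and let $B\subset\La$, $\ka\in(0,1)$ and $r>0$. There exists $A\subset\La$ with one of the following two properties.
\begin{enumerate}
\item $|\partial A|<r$ and $|A\,\triangle\,B|\le C_0\ka^d\ell^d$.
\item $|\partial A|\ge r$, the set $A$ is compatible with $B$, and $A\in\cA_n$ for some $n\le C(\ell+|\partial A|/\ka)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We fill the holes of each connected component of $B$, and keep the maximal sets so obtained. For each such set $K$, we repeat the construction with $K\setminus B$ in place of $B$, and so on. This is the usual contour decomposition. It produces a family of subsets of $\La$, any two of which are nested or disjoint. Each is connected and has a connected complement. The set $\partial B$ is the disjoint union of their boundaries, and $B$ consists of the points that lie in an odd number of them.

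The cycles of our graph are generated by triangles, so each of these boundaries is connected, by \cite[Lemma~1]{timar}. The boundary of $K$ can thus be explored by a closed path of length at most $C|\partial K|$.

List the sets as $K_1,K_2,\dots$ by decreasing volume. Let $A_k$ be the set of points that lie in an odd number of $K_1,\dots,K_k$. Every set comes after those that contain it, so $A_k$ is compatible with $B$. Moreover, $|A_k\,\triangle\,B|\le\sum_{i>k}|K_i|$, and by the isoperimetric inequality,
\begin{equation*}
|\partial A_k|=\sum_{i\le k}|\partial K_i|\ge ck|K_k|^{(d-1)/d}.
\end{equation*}
Let $k_0\ge0$ be the largest index with $|\partial A_{k_0}|<r$.

Suppose first that $|\partial A_k|\ge\ka\ell k^{1-1/d}$ for some $k>k_0$. Any $k$ points of $\La$ can be visited by a path of length $C\ell k^{1-1/d}$: sweep through a partition of $\La$ into about $k$ equal cubes. Hence $A_k$ satisfies (2).

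Otherwise, $|K_k|\le C(\ka\ell k^{-1/d})^{d/(d-1)}$ for every $k>k_0$. Since $K_k$ is not empty, this forces $k\le C(\ka\ell)^d$. Summing over these $k$ gives $\sum_{k>k_0}|K_k|\le C(\ka\ell)^d$, so $A_{k_0}$ satisfies (1).
\end{proof}

\section{Classical results on Glauber dynamics}

\begin{lemma}[Canonical paths \cite{bkmp}]\label{l.paths}
Let $\La$ be a cube of side $\ell$. Let $\omega$ be the maximum over $k$ of the sum of the oscillations of the $H_c$, over the cells $c\in\La$ with first coordinate $k-1$ or $k$. For every $x$ and every function $g$, writing $\nu:=\mu_\La^x$, we have
\begin{equation*}
\operatorname{Var}_\nu(g)\le CN\ell^de^{3\omega}\sum_i\|g-P_ig\|^2_{L^2(\nu)},
\end{equation*}
where the sum runs over the spins in $\La^\circ$.
\end{lemma}

\begin{proof}
Order these spins by the first coordinate of their site, and pass from $y$ to $y'$ by changing them one at a time. Before the step $i$, the current configuration $z$ equals $y'$ on the spins before $i$ and $y$ on the others. Let $z^*$ be defined with the roles of $y$ and $y'$ exchanged.

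The map $(y,y')\mapsto(z,z^*)$ is a bijection. Only cells in the two layers around $i$ can contain spins on both sides of the cut, so $\nu(y)\nu(y')\le e^{2\omega}\nu(z)\nu(z^*)$. An update of the spin $i$ flips it with probability at least $e^{-\omega}/2$. We conclude by applying the Cauchy-Schwarz inequality along the path, which has at most $N\ell^d$ steps, in the identity
\begin{equation*}
2\operatorname{Var}_\nu(g)=\sum_{y,y'}\nu(y)\nu(y')\big(g(y)-g(y')\big)^2.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}[Finite speed of propagation]\label{l.speed}
If $L,L'\ge2k+3$, then
\begin{equation*}
|\Cor_L(s)-\Cor_{L'}(s)|\le2\,(3^dNs)^k/k!\,.
\end{equation*}
\end{lemma}

\begin{proof}
The signal and the noise have product laws. We can therefore couple the two systems so that they have the same signal, noise, update times and update variables within distance $k+1$ of the origin. If the spins at the origin differ at time $s$, then there is a sequence of $k$ updates at decreasing times in $[0,s]$, the first at the origin and each subsequent one at a site equal or adjacent to the previous one. The expected number of such sequences is at most $(3^dNs)^k/k!$.
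\end{proof}

\end{document}
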